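# Sharp Limits on the Evaluation Cost for Expected Improvement in Noisy Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The expected improvement-cost (EIC) algorithm of Hu et al. (2022) starts from a grid. It then evaluates a point only if its expected improvement (EI) is at least its expected loss divided by the remaining budget. We determine what this test can achieve when the remaining budget is replaced by an arbitrary divisor $\kappa$. First, we show that for any kernel and any data, the original EIC makes the same decisions as ordinary EI until the last $O(\sqrt{N\log N})$ of its $N$ iterations. Second, we prove a regret lower bound for every policy that respects the test. For a Matérn prior with smoothness $\nu<2$ in dimension $d$, a grid of $N^\theta$ points and $\kappa=N^a$, the smallest possible Bayesian cumulative regret is
$$N^{\max\{1/2,\ \theta,\ 1-a-\theta\nu/(2\nu+d)\}+o(1)},$$
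and EIC attains it. For $\theta\le1/2$ the two results meet at one critical exponent. Above it the cost changes no decision, and below it every policy that respects the test is polynomially worse than EI. The same threshold gives the smallest exploration coefficient with which GP-UCB has the optimal exponent. For $\nu\ge2$, under a restriction on the dimension, our bounds on the regret due to the cost differ by a power of the grid size.

## 1. Introduction

Bayesian optimization (BO) maximizes an expensive function by fitting a Gaussian process (GP) to noisy evaluations and choosing each new point from the fitted model. Its best known rule is expected improvement (EI; Jones et al., 1998). When each evaluation is a treatment given to a patient or a recommendation shown to a customer, poor evaluations matter too, and performance is measured by cumulative regret.

EI counts only the possible gain from an evaluation. Hu et al. (2022) therefore introduced an *evaluation cost*, equal to the expected loss relative to the incumbent divided by the number of remaining iterations. Their EIC algorithm begins with a grid of order $\sqrt N$ points, and afterwards maximizes EI among the points whose EI covers their cost. They prove a regret bound of $O(\gamma_N\sqrt{N\log N})$, where $\gamma_N$ is the maximum information gain. They credit the cost for the improvement over Z. Wang and de Freitas (2014).

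Their divisor comes from a calculation for noise-free observations. Under noise one evaluation reveals less, which suggests a smaller divisor and hence a stricter test. This leads to the question of this paper: *is there any strength of evaluation cost that changes the decisions of EI without damaging its regret?*

We make two contributions. **Firstly**, we give a deterministic condition under which the cost has no effect (Theorem 1). It covers all but the last $O(\sqrt{N\log N})$ iterations of the original EIC, so the bound of Hu et al. also holds without the cost. **Secondly**, we prove a lower bound on the Bayesian regret of every policy that respects a given cost (Theorem 2), and an upper bound for EIC (Theorem 3). For Matérn priors with $\nu<2$ the exponents match in every dimension, for all polynomial grid sizes and divisors. For grids of up to $\sqrt N$ points, the cost starts to increase the regret exponent exactly where Theorem 1 stops guaranteeing that it is inactive.

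Section 2 gives the background and related work. Section 3 defines EIC with a general cost and proves Theorem 1. Section 4 contains the regret analysis, and Section 5 concludes. The supporting lemmas are proved in Appendix A.

## 2. Problem Statement and Background

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $h(z)=z\Phi(z)+\phi(z)$. The function $h$ is positive and strictly increasing. We use the standard relations
$$h(z)=z+h(-z),\qquad \frac{\phi(z)}{z^2+3}\le h(-z)\le\phi(z)=h(0)e^{-z^2/2}\quad(z\ge0).\tag{1}$$

The domain is $D=[0,1]^d$. At iteration $n$ a policy selects $x_n\in D$ and observes $y_n=f(x_n)+\varepsilon_n$. Let $x^*$ maximize $f$ on $D$, and write $f^*=f(x^*)$ and $\Delta(x)=f^*-f(x)$. The cumulative regret is
$$R_N=\sum_{n=1}^N\Delta(x_n).$$
Policies may be randomized and may depend on $N$. The $\sigma$-algebra $\mathcal F_n$ contains the first $n$ observations and the policy's random seed. We write $E_n$ and $P_n$ for conditioning on it.

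### 2.1 Gaussian Processes

Let $k$ be a continuous kernel with $k(x,x)=1$, and let $\|\cdot\|_k$ be the norm of its reproducing kernel Hilbert space (RKHS). With noise parameter $\lambda>0$, the posterior mean and variance are
$$\mu_n(x)=k_{xX}(K_{XX}+\lambda^2I)^{-1}Y,\qquad \sigma_n^2(x)=1-k_{xX}(K_{XX}+\lambda^2I)^{-1}k_{Xx},$$
where $X$ and $Y$ collect the first $n$ points and observations. The RKHS norm of the posterior covariance is
$$\|g\|_n^2=\|g\|_k^2+\lambda^{-2}\sum_{i\le n}g(x_i)^2 .\tag{2}$$
Hence any finite linear combination $\pi$ of point evaluations has posterior standard deviation at least $|\pi(g)|/\|g\|_n$. Taking $g=k(\cdot,x)$ gives
$$\sigma_n(x)\ge(1+n/\lambda^2)^{-1/2}.\tag{3}$$

We also use the Gaussian shift inequality (Kuelbs and Li, 1998). If $P$ is a Gaussian measure and $g$ has Cameron–Martin norm at most $b$, then every measurable set $\mathcal E$ satisfies
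$$P(\mathcal E+g)\ge\Phi\big(\Phi^{-1}(P(\mathcal E))-b\big).\tag{4}$$
For a GP, the Cameron–Martin norm is the RKHS norm of its covariance.

### 2.2 Expected Improvement

As in Hu et al., the incumbent value is $\xi_n=\max_{i\le n}\mu_n(x_i)$, and the posterior standard deviation may be multiplied by a parameter $\omega_n>0$. Put
$$z_n(x)=\frac{\mu_n(x)-\xi_n}{\omega_n\sigma_n(x)} .$$
The expected improvement over $\xi_n$ is $\alpha_n(x)=\omega_n\sigma_n(x)h(z_n(x))$, and the expected loss is $\omega_n\sigma_n(x)h(-z_n(x))$. Ordinary EI maximizes $\alpha_n$ over $D$. GP-UCB with coefficient $c_n$ maximizes $\mu_n+c_n\sigma_n$ (Srinivas et al., 2010).

### 2.3 Related Works

J. Wang et al. (2025) analyze ordinary EI under a GP prior and obtain the regret exponent $(3\nu+2d)/(4\nu+2d)$ for Matérn kernels. They use a variance bound such as (3) to limit how far below the incumbent EI can sample. S. Wang et al. (2026) make a similar comparison through a ratio of posterior standard deviations. Theorem 1 applies this idea to the evaluation cost. Noise is essential to it, and without noise EI can have linear cumulative regret (J. Wang et al., 2026).

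The closest lower bounds concern insufficient optimism. Banihashem et al. (2023) show that agents with bounded optimism can permanently abandon the better of two arms. Takeno et al. (2025) give an example in which GP-UCB with a constant coefficient has linear Bayesian regret. Zheng (2026) asks how large the coefficient must be. For Matérn kernels, that paper shows that order $\sqrt{\log n}$ is needed for the confidence band to cover $f$ under every design, which is a statement about coverage and not about regret. We know of no earlier result that gives the regret exponent as a function of the permitted optimism on a continuous domain, or its dependence on the initial design. Our change of measure follows the pattern of Lai and Robbins (1985).

Without a cost, regret of order $\sqrt N$ up to logarithms is known for smooth priors (Scarlett, 2018; Iwazaki, 2025; Zheng, 2026) and for Brownian motion (Z. Wang et al., 2022). From this literature and Grill et al. (2018) we take the ideas of counting near-optimal cells and of bounding the information gain cell by cell. The regret decomposition and the telescoping step in the proof of Theorem 3 are those of Hu et al.

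## 3. The EIC Algorithm with a General Evaluation Cost

### 3.1 Initial Experiment Scheme

We keep the initial design of Hu et al. The domain is divided into $n_0=M^d$ equal cubes, and each centre is evaluated once. For a Matérn kernel with smoothness $\nu$, define
$$\rho=\frac{\nu}{2\nu+d},\qquad \ell=n_0^{-1/(2\nu+d)}.$$
Lemma 4 shows that after the grid, the posterior standard deviation is of order $\ell^\nu=n_0^{-\rho}$.

### 3.2 Evaluation Cost

Given divisors $\kappa_n\ge1$, the evaluation cost is the expected loss divided by $\kappa_n$. A point *passes the test* if its EI is at least its cost, that is, if
$$\kappa_n\,h(z_n(x))\ge h(-z_n(x)).\tag{5}$$
EIC maximizes $\alpha_n$ among the points that pass. The original algorithm has $\kappa_n=N-n$, and ordinary EI has $\kappa_n=\infty$. The incumbent point has $z_n=0$ and always passes. The separate resampling step that Hu et al. provide for an empty feasible set is therefore never reached.

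Let $z^*(\kappa)\ge0$ be the unique solution of $h(z)=\kappa h(-z)$. Then (5) says that $z_n(x)\ge-z^*(\kappa_n)$, and (1) gives
$$z^*(\kappa)\le\sqrt{2\log\kappa},\qquad h(-z^*(\kappa))\le\big(1+z^*(\kappa)\big)/\kappa.\tag{6}$$
The first inequality is Lemma 2 of Hu et al. The points that EI proposes already satisfy a test of this form.

**Theorem 1.** *Consider any kernel as in Section 2.1, any data and any $\omega_n>0$. Let $q_n=(1+n/\lambda^2)^{1/2}\max_D\sigma_n$. If*
$$\kappa_n\ge1+2q_n\sqrt{\pi\log q_n},$$
*then every maximizer of $\alpha_n$ passes the test. Thus EIC and EI have the same set of possible choices at this iteration.*

**Proof.** Let $x$ maximize $\alpha_n$ and put $z=z_n(x)$. If $z\ge0$, then $x$ passes. Suppose that $z<0$. Comparing $x$ with the incumbent point and using (3) gives $h(z)\ge h(0)/q_n$. By (1), $|z|\le\sqrt{2\log q_n}$. Therefore
$$\frac{h(-z)}{h(z)}=1+\frac{|z|}{h(z)}\le1+2q_n\sqrt{\pi\log q_n}.\qquad\square$$

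**Remark 1.** Hu et al. take $\lambda^2=1+2/N$, so $q_n\le\sqrt N$. Run their algorithm and ordinary EI with the same parameters, noise and tie-breaking. The runs agree except possibly in the last $\lceil\sqrt{2\pi N\log N}\rceil$ iterations. If $\|f\|_k\le B$, then on every sample path
$$|R_N^{\rm EIC}-R_N^{\rm EI}|\le2B\big\lceil\sqrt{2\pi N\log N}\big\rceil .$$
Their bound $O(\gamma_N\sqrt{N\log N})$ therefore holds for EI whenever it holds for EIC. This does not conflict with their experiments, where the budget is a few hundred and the noise is small, so that the condition of Theorem 1 can fail throughout.

**Intuition for a stricter cost.** Suppose that the grid leaves a point $z^*(\kappa)$ standard deviations below the incumbent. By (6), its EI is about $n_0^{-\rho}/\kappa$. If the point is excluded for good, this amount is lost at every iteration, for a total of $Nn_0^{-\rho}/\kappa$. The total exceeds $\sqrt N$ when $\kappa<\sqrt N\,n_0^{-\rho}$, which is the threshold in Theorem 1.

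The difficulty is that an arbitrary policy may try to reopen the point, or to learn its value from neighbouring points. We must rule this out without losing a constant factor in $z^*(\kappa)$, since such a loss would change the exponent.

## 4. Regret Analysis

The test compares two posterior expectations, so we assess it in the model where these expectations are correct.

(A1) $f$ is a centred stationary GP on $\mathbb R^d$ with continuous paths and Matérn kernel
$$k(x,x')=\int e^{iu\cdot(x-x')}S(u)\,du,\qquad S(u)=A(u_0^2+\|u\|^2)^{-\nu-d/2}.$$
Here $\nu,u_0>0$ are fixed, and $A$ makes $k(x,x)=1$.

(A2) The noise variables are i.i.d. $\mathcal N(0,\lambda^2)$ and independent of $f$, with $\lambda$ fixed. The true posterior is used, so $\omega_n=1$.

(A3) The grid has $n_0=N^{\theta+o(1)}$ points, where $0<\theta<1$.

### 4.1 Regret Lower and Upper Bounds

Call a policy *$\kappa$-admissible* if it evaluates the grid and afterwards satisfies
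$$\mu_n(x_{n+1})+\sqrt{2\log\kappa}\;\sigma_n(x_{n+1})\ge\xi_n,\qquad n_0\le n<N.\tag{7}$$
By (6), this includes every policy that respects the test with divisors $\kappa_n\le\kappa$, however it chooses among the passing points. It also includes GP-UCB with coefficients between $0$ and $\sqrt{2\log\kappa}$.

**Theorem 2.** *Assume (A1)–(A3), and let $1\le\kappa=N^{a+o(1)}$ with $a\ge0$. The following hold uniformly over all $\kappa$-admissible policies.*

*(a) If $\nu<2$, then*
$$E R_N\ge N^{\max\{1/2,\ \theta,\ 1-a-\rho\theta\}-o(1)}.$$

*(b) If $\nu\ge2$ and $\rho d<2$, then $ER_N\ge N^{1-a-2\rho\theta-o(1)}$.*

The condition $\rho d<2$ holds for every $\nu$ when $d\le4$, and for $\nu=5/2$ when $d\le19$.

**Theorem 3.** *Assume (A1)–(A3), with any $\nu>0$. There is a constant $C$ such that, for large $N$, EIC with any deterministic divisors $\kappa_n\in[1,\infty]$ satisfies*
$$ER_N\le Cn_0+(\log N)^C\Big(\sqrt N+n_0^{-\rho}\sum_{n=n_0}^{N-1}\kappa_n^{-1}\Big).$$
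*The same bound holds for GP-UCB, started from the grid, with coefficients $\sqrt{2\log\kappa_n}\le\log N$.*

Since $q_n\le C\sqrt N\,n_0^{-\rho}$ by Lemma 4(a), the three theorems combine as follows.

**Corollary 1.** *Assume (A1)–(A3) with $\nu<2$ and $\theta\le1/2$. Let $\kappa_n\equiv\kappa=N^{a+o(1)}$ and*
$$a^*=\frac12-\frac{\theta\nu}{2\nu+d}.$$

1. *If $a>a^*$, then for large $N$, EIC and EI make identical decisions on all data. Their expected regret is $N^{1/2+o(1)}$.*
2. *If $a<a^*$, then every $\kappa$-admissible policy has expected regret at least $N^{a^*-a-o(1)}$ times that of EI. EIC attains this factor.*

**Remark 2.** With the $\sqrt N$ grid of Hu et al., $a^*=(\nu+d)/(4\nu+2d)$. For example, take $\nu=3/2$ and $d=2$. No constant divisor $N^a$ with $a>0.35$ changes a decision. For $a<0.35$ the best admissible regret is $N^{0.85-a+o(1)}$.

**Remark 3.** Under the assumptions of Corollary 1, GP-UCB with coefficient $\sqrt{b\log N}$ has expected regret $N^{1/2+o(1)}$ if and only if $b\ge1-2\rho\theta$. As $\theta\to0$, the critical coefficient tends to $\sqrt{\log N}$ in every dimension.

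### 4.2 Proofs of Theorems 2 and 3

The proofs rest on seven lemmas, all under (A1)–(A3). We use these conventions.

- $L=\log N$, and $N$ is large. Constants $C$ may depend on the model and on other fixed parameters, but not on $N$ or the policy.
- An event has *overwhelming probability* if its complement has probability $O(N^{-b})$ for every $b$.
- A random variable $Y$ has *size* $b$ if $E\exp(Y^2/b^2)\le2$. Conditional expectation preserves size, and $|Y|\le Lb/C$ with overwhelming probability.
- Dyadic cubes are closed subcubes of $D$. We put $D_1=[1/8,7/8]^d$ and $D_2=[1/4,3/4]^d$.

For a centred GP $X$, the Borell–TIS inequality shows that $\sup|X|$ has size $C\,E\sup|X|$ (Adler and Taylor, 2007).

The first lemma approximates the field locally by polynomials.

**Lemma 1.** *Let $0<\beta\le\nu$ and $0<r\le1$. Let $X$ be a centred stationary GP with spectral density at most $S$. Split it into independent parts $X^{\rm lo}$ and $X^{\rm hi}$, with frequencies $\|u\|\le1/r$ and $\|u\|>1/r$. On any cube $Q$ of side $r$:*

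*(a) $\sup_Q|X^{\rm hi}|$ has size $Cr^\beta$. For each partial derivative of fixed order $j>\beta$, $\sup_Q|\partial^jX^{\rm lo}|$ has size $Cr^{\beta-j}$.*

*(b) $X=P_Q+T_Q$, where the terms are jointly Gaussian with $X$, $P_Q$ is a polynomial of degree at most $\lfloor\beta\rfloor$, and $\sup_Q|T_Q|$ has size $Cr^\beta$.*

The second lemma says that few cubes compete for the maximum at any scale.

**Lemma 2.** *For each $b>0$ there is $C$ such that the following has overwhelming probability. For every dyadic $r\in[N^{-b},1]$, at most $L^C$ dyadic cubes of side $r$ meet $\{x\in D:\Delta(x)\le L^br^\nu\}$.*

The third lemma controls the slope of $f$ near its maximum. A uniform modulus of continuity would give $\sqrt L$ in place of $L^{1/4}$, which is too weak for the sharp exponent.

**Lemma 3.** *Let $\nu<2$ and $r=N^{-b+o(1)}$ with $b>0$. With probability $1-o(1)$,*
$$|f(x+y)-f(x)|\le\frac{\|y\|}{r}\Delta(x)+L^{1/4}r^\nu$$
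*for all $x\in D_2$ with $\Delta(x)\le L^2r^\nu$ and all $\|y\|\le r$.*

The fourth lemma identifies the uncertainty left by the grid. It also shows that nearly all of it can be realized by a compactly supported perturbation. The calculation is in the spirit of the equivalent kernel of Silverman (1984). Put $m=\mu_{n_0}$ and $w=f-m$, so that $w$ is a centred GP independent of $\mathcal F_{n_0}$. Define
$$W(u)=A^{-1}\|u\|^{2\nu+d}+(2\pi)^d\lambda^{-2},\qquad s=\ell^\nu\Big(\int W^{-1}\Big)^{1/2}.$$

**Lemma 4.** *(a) On each dyadic cube $Q$ with side in $[\ell/2,\ell]$, $\sup_Q|w|$ has size $Cs$. In particular, $\max_D\sigma_{n_0}\le Cs$.*

*(b) $\max_{D_1}\sigma_{n_0}\le(1+o(1))s$.*

*(c) For each $\eta>0$ there is $\psi\in C_c^\infty(\mathbb R^d)$ with $\psi(0)=1$ such that $\|\psi((\cdot-x)/\ell)\|_{n_0}\le(1+\eta)/s$ for all $x\in D$.*

We now define the grid outcomes that force regret. Fix $\eta\in(0,1)$ and take $\psi$ from Lemma 4(c), supported in the ball of radius $K$ about the origin. Let $U(x)$ be the closed ball with centre $x$ and radius $K\ell$. Put
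$$c=\sqrt{2\log\kappa},\qquad t=\eta s\sqrt L .$$
Note that $s=o(t)$, $cs=O(t)$ and $t=N^{-\rho\theta+o(1)}$. Call the grid data a *trap* if both of the following hold.

(T1) $P_{n_0}(f^*\le\xi_{n_0}+t)\ge3/4$.

(T2) For some $\bar x\in D_2$, we have $m(\bar x)\ge\xi_{n_0}-cs-7t$ and $m\le\xi_{n_0}-cs-3t$ on $U(\bar x)$.

**Lemma 5.** *If $\nu<2$, the probability of a trap is bounded away from zero. If $\nu\ge2$ and $\rho d<2$, it is at least $N^{-\rho\theta-o(1)}$.*

The last two lemmas serve the upper bound and hold for every policy. Write $\bar\alpha_n=\max_D\alpha_n$ and $\Sigma_N=\sum_{n=0}^{N-1}\sigma_n(x_{n+1})$.

**Lemma 6.** *With overwhelming probability, $|f-\mu_n|\le2L\sigma_n$ on $D$ for all $n<N$. Moreover, for $1\le n<N$,*
$$E(f^*-\xi_n)^+\le L^CE\bar\alpha_n+N^{-1}.$$

**Lemma 7.** *For each $b>0$ there is $C$ such that $E\Sigma_N\le L^C\sqrt N+L^{-b}ER_N$.*

**Proof of Theorem 2.** Condition on $\mathcal F_{n_0}$, and suppose that the grid data form a trap. The remaining randomness consists of $w$ and the future noise. Let $U=U(\bar x)$, which lies in $D_1$. Let $x^\circ$ be a grid point with $m(x^\circ)=\xi_{n_0}$.

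**The ball $U$ stays excluded.** Let $Y$ be the supremum of $|w|$ over $U\cup\{x^\circ\}$. This set is covered by a bounded number of the cubes in Lemma 4(a), so $E_{n_0}Y\le Cs=o(t)$. Whatever the policy does, $E_nY$ is a nonnegative martingale. By the Doob and Markov inequalities, with conditional probability $1-o(1)$,
$$Y\le t\quad\text{and}\quad\max_{n_0\le n\le N}E_nY\le t.\tag{8}$$

Since $\mu_n-m=E_nw$, (8) gives $|\mu_n-m|\le t$ on $U\cup\{x^\circ\}$. In particular, $\xi_n\ge\mu_n(x^\circ)\ge\xi_{n_0}-t$. Posterior variances decrease with $n$. Hence (T2) and Lemma 4(b) give, for all $x\in U$,
$$\mu_n(x)+c\sigma_n(x)\le\xi_{n_0}-cs-2t+(1+o(1))cs<\xi_{n_0}-t\le\xi_n .$$
By (7), no point of $U$ is evaluated after the grid. Together with (T1), this shows that the event
$$\mathcal E=\{x_n\notin U\text{ for all }n>n_0,\quad f^*\le\xi_{n_0}+t,\quad w(\bar x)\ge-t\}$$
has conditional probability at least $1/2$.

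**Raising $f$ inside $U$.** Let $g=(cs+10t)\,\psi((\cdot-\bar x)/\ell)$. Take an outcome in $\mathcal E$ and replace $w$ by $w+g$, keeping the grid data, the seed and the future noise fixed. Since $g$ vanishes outside $U$, the policy makes the same observations and decisions.

Every point evaluated after the grid still has value at most $\xi_{n_0}+t$. The value at $\bar x$ is now at least
$$(\xi_{n_0}-cs-7t)-t+(cs+10t)=\xi_{n_0}+2t .$$
Thus $R_N\ge(N-n_0)t$ on $\mathcal E+g$.

By (2) and Lemma 4(c), the Cameron–Martin norm of this shift is at most $(1+\eta)(c+10\eta\sqrt L)$. Applying (4) and averaging over the grid data,
$$ER_N\ge P(\text{trap})\,(N-n_0)\,t\;\Phi\big(-(1+\eta)(c+10\eta\sqrt L)\big).$$
The last factor equals $N^{-(1+\eta)^2(\sqrt{2a}+10\eta)^2/2+o(1)}$, and $\eta$ is arbitrary. Lemma 5 now gives part (b) and the term $1-a-\rho\theta$ in part (a).

**The other two terms in (a).** The expected regret of the grid is $n_0Ef^*$, and $Ef^*>0$. This gives the term $\theta$.

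For the term $1/2$, we show that $E\Delta(x)\ge N^{-1/2-o(1)}$ for $x=x_{n+1}$, uniformly in $n<N$. Let $r^\nu=N^{-1/2}$. We may assume that $E\Delta(x)\le r^\nu$, so that $\Delta(x)\le L^{1/4}r^\nu$ with probability $1-o(1)$.

The RKHS contains $C_c^\infty$, so the law of $f$ has full support in $C(D)$. Therefore the event
$$\mathcal I=\Big\{\sup_{D\setminus D_2}f<f^*-1\Big\}\tag{9}$$
has a fixed probability $p_0>0$. Let $Z=f(x+re_1)-f(x)$, where $e_1$ is a coordinate vector. By Lemma 3, with probability at least $p_0/2$ we have $x\in D_2$ and $Z\ge-2L^{1/4}r^\nu$. Hence, with probability at least $p_0/4$,
$$x\in D_2\quad\text{and}\quad P_n(Z\ge-2L^{1/4}r^\nu)\ge p_0/4 .$$

Given $\mathcal F_n$, the variable $Z$ is normal. Its standard deviation $\varsigma$ is at least $r^\nu/C$, because a smooth bump of height one and radius $r/2$ centred at $x$ has squared norm (2) at most $Cr^{-2\nu}+N/\lambda^2$. On the displayed event it follows that $E_nZ\ge-CL^{1/4}\varsigma$. Therefore
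$$E_n\Delta(x)\ge E_nZ^+\ge\varsigma\,h(-CL^{1/4})\ge N^{-1/2-o(1)}.\qquad\square$$

**Proof of Theorem 3.** We first show that both algorithms satisfy, for $n\ge n_0$,
$$z_n(x_{n+1})\ge-L,\qquad \bar\alpha_n\le\alpha_n(x_{n+1})+L\sigma_n(x_{n+1})+CLs/\kappa_n .\tag{10}$$

For EIC with $\kappa_n\le N$, the first inequality follows from (6). A passing point has EI at most $\alpha_n(x_{n+1})$. A failing point has EI at most $Cs\,h(-z^*(\kappa_n))\le CLs/\kappa_n$. If instead $\kappa_n>N$, Theorem 1 shows that $x_{n+1}$ maximizes EI and passes the test with divisor $N$, so (10) holds again.

For GP-UCB with coefficient $c_n=\sqrt{2\log\kappa_n}$, comparison with the incumbent point gives the first inequality. For the second, note that
$$\alpha_n(x)\le\big(\mu_n(x)+c_n\sigma_n(x)-\xi_n\big)^++\sigma_n(x)h(-c_n).$$
The first term is largest at $x_{n+1}$, where it is at most $\alpha_n(x_{n+1})+L\sigma_n(x_{n+1})$. The second is at most $Cs/\kappa_n$ by (1).

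**Bounding the total improvement.** Let $I_n=(f(x_{n+1})-\xi_n)^+$, so that $EI_n=E\alpha_n(x_{n+1})$. On the event of Lemma 6, for $n'<n$,
$$\xi_n\ge\mu_n(x_{n'+1})\ge f(x_{n'+1})-2L\sigma_{n'}(x_{n'+1}).$$
Apply this to consecutive indices $n'<n$ at which the improvement is positive, with $n'=0$ for the first such $n$. The values of $f$ telescope, giving $\sum_nI_n\le2\max_D|f|+2L\Sigma_N$. The exceptional event contributes $o(1)$ to the expectation, by the Cauchy–Schwarz inequality. Hence
$$\sum_nE\alpha_n(x_{n+1})\le C+2L\,E\Sigma_N.\tag{11}$$

**Combining the bounds.** For $n\ge n_0$,
$$E\Delta(x_{n+1})=E(f^*-\xi_n)+E\big(\xi_n-\mu_n(x_{n+1})\big).$$
Bound the first term by Lemma 6 and the second by $L\,E\sigma_n(x_{n+1})$. Summing and using (10) and (11), we get, for some constant $C_1$,
$$ER_N\le Cn_0+L^{C_1}\Big(1+E\Sigma_N+s\sum_n\kappa_n^{-1}\Big).$$
Apply Lemma 7 with $b=C_1+1$, and move the resulting term $ER_N/L$ to the left side. $\square$

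## 5. Conclusion

At a fixed noise level, ordinary EI already obeys an evaluation-cost test, and this test is stricter than that of Hu et al. for almost the whole run. For Matérn priors with $\nu<2$ and grids of up to $\sqrt N$ points, the test that EI obeys is as strict as possible, up to a factor $N^{o(1)}$. Any polynomially stricter test raises the regret of every policy by the same polynomial factor.

Two questions remain open. The first is the exact exponent for smoother priors. When $\nu\ge2$ and $\rho d<2$, we place the regret due to the cost between $Nn_0^{-2\rho}/\kappa$ and $Nn_0^{-\rho}/\kappa$, up to $N^{o(1)}$. These exponents agree only as $\theta\to0$, and we prove no lower bound for the squared exponential kernel. The second is the corresponding threshold for the worst case over an RKHS ball, where Theorem 1 applies but Theorems 2 and 3 do not.

## Appendix A. Proof of Supporting Lemmas

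**Proof of Lemma 1.** We have $S(u)\le C\|u\|^{-2\beta-d}$ for all $u$. The rescaled fields $r^{-\beta}X^{\rm hi}(r\,\cdot)$ and $r^{j-\beta}(\partial^jX^{\rm lo})(r\,\cdot)$ therefore have spectral densities at most
$$C\|u\|^{-2\beta-d}\mathbf 1_{\|u\|>1}\qquad\text{and}\qquad C\|u\|^{2j-2\beta-d}\mathbf 1_{\|u\|\le1}.$$
Both are integrable against $1+\|u\|^{\min(\beta,1)}$. So both fields have bounded variance, and their increments have variance at most $C\|x-x'\|^{\min(\beta,1)}$. Dudley's entropy bound (Adler and Taylor, 2007) bounds their expected suprema on a unit cube by a constant. This proves (a).

For (b), let $P_Q$ be the Taylor polynomial of $X^{\rm lo}$ of degree $\lfloor\beta\rfloor$ at the centre of $Q$, and apply (a) with $j=\lfloor\beta\rfloor+1$. $\square$

**Proof of Lemma 2.** Fix a dyadic $r\in[N^{-b},1]$. Divide the cubes of side $r$ into $2^d$ classes by the parities of their indices, and let $Q_1,\dots,Q_J$ be one class. Choose rescaled translates $\psi_i$ of a fixed smooth bump, with disjoint supports and $\psi_i=1$ on $Q_i$.

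For an integer $j\ge0$, the squared Sobolev $H^j$ norm of $\sum v_i\psi_i$ is at most $Cr^{d-2j}\|v\|^2$. Hölder's inequality in the frequency domain extends this to the order $\nu+d/2$. Thus
$$\Big\|\sum v_i\psi_i\Big\|_k\le\|v\|/\delta,\qquad \delta=r^\nu/C_0,$$
for a constant $C_0$. It follows that $k(x,x')-\delta^2\sum_i\psi_i(x)\psi_i(x')$ is positive semidefinite. So $f$ has the law of $f'+\delta\sum_i\zeta_i\psi_i$, where the $\zeta_i$ are i.i.d. standard normal and independent of the GP $f'$. Given $f'$, the variables $X_i=\delta^{-1}\max_{Q_i}f$ are independent normals with variance one.

We claim that, with overwhelming conditional probability, at most $16L^2$ of them lie within $1/L$ of their maximum. Assume $J>L^2$, since otherwise this is trivial. Let $F(y)=\sum_iP(X_i\ge y\mid f')$, and choose $y$ with $F(y)=L^2$. Then $\max_iX_i\ge y$ with probability at least $1-e^{-L^2}$.

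The normal hazard rate is at most $2L$ on $(-\infty,L]$. Hence
$$F(y-1/L)\le e^2F(y)+J\,\Phi(1-L)\le8L^2 .$$
By the Chernoff bound, more than $16L^2$ of the $X_i$ exceed $y-1/L$ with probability at most $e^{-2L^2}$. This proves the claim.

Consequently, with overwhelming probability, for every such $r$ at most $2^{d+4}L^2$ cubes of side $r$ meet $\{\Delta\le r^\nu/(C_0L)\}$. Now let $r'\ge r$ be the smallest power of two with $(r')^\nu\ge C_0L^{b+1}r^\nu$, so that $r'/r\le L^C$. If $r'\le1$, apply the last statement at scale $r'$ and subdivide. If $r'>1$, there are only $L^C$ cubes of side $r$ in total. $\square$

**Proof of Lemma 3.** Let $R=rL^{2/(2-\nu)}$. Split $f=f_1+f_2$ into independent parts with frequencies at most $1/R$ and above $1/R$. By Lemma 1(a), with overwhelming probability,
$$|f_2|\le LR^\nu\quad\text{and}\quad\|\nabla^2f_1\|\le LR^{\nu-2}\quad\text{on }D.\tag{12}$$
The first-order Taylor remainder of $f_1$ over distance $r$ is then at most $Lr^2R^{\nu-2}=r^\nu/L$.

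Let $\mathcal Q$ consist of the dyadic cubes with side in $[r,2r)$ that meet
$$\{x\in D:\ f_1(x)\ge\max_Df_1-L^2r^\nu-2LR^\nu\}.$$
Under (12), these cubes cover $\{\Delta\le L^2r^\nu\}$, and each of them meets $\{\Delta\le L^2r^\nu+4LR^\nu\}$. By Lemma 2, $|\mathcal Q|\le L^C$ with overwhelming probability.

The family $\mathcal Q$ depends only on $f_1$, so it is independent of $f_2$. Apply Lemma 1(b) to $f_2$ on the threefold enlargement of each cube in $\mathcal Q$. Since $\nu<2$, the approximating polynomials are affine. Given $f_1$ with $|\mathcal Q|\le L^C$, all the errors are at most $L^{1/4}r^\nu/8$, except with probability $L^Ce^{-\sqrt L/C}=o(1)$.

On these events, each $x$ in the statement has a vector $v$ such that
$$|f(x+y)-f(x)-v\cdot y|\le L^{1/4}r^\nu/2\qquad(\|y\|\le r).$$
Take $y$ of length $r$ in the direction of $v$. Since $f(x+y)\le f^*$, we get $r\|v\|\le\Delta(x)+L^{1/4}r^\nu/2$. Substituting this bound proves the lemma. $\square$

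**Proof of Lemma 4.** Note that $n_0\ell^d=\ell^{-2\nu}$ and $M\ell\to\infty$.

(a) Let $\hat P$ be the least-squares polynomial of degree at most $\lfloor\nu\rfloor$ fitted to the grid observations in $Q$. Their number is of order $\ell^{-2\nu}$. After $Q$ is rescaled to the unit cube, the mesh tends to zero, so the normalized Gram matrix of the monomials tends to a positive definite limit.

The fit therefore reproduces the polynomial $P_Q$ of Lemma 1(b), applied with $\beta=\nu$. It maps $T_Q$ to a function bounded by $C\sup_Q|T_Q|$, and it maps the noise to a polynomial with expected supremum at most $C\ell^\nu$. So $E\sup_Q|f-\hat P|\le C\ell^\nu$. The identity $w=(f-\hat P)-E_{n_0}(f-\hat P)$ gives the claim.

(b) Let $\chi\in C_c^\infty$ be even, with $0\le\chi\le1$ and $\chi=1$ near the origin. Put $G(y)=(2\pi)^{-d}\int e^{iu\cdot y}\chi(u)\,du$. Extend the grid to an infinite lattice of noisy observations, and predict $f(x)$ by $\sum_iv_iy_i$ with $v_i=\ell^{2\nu}G((x_i-x)/\ell)$.

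By Poisson summation, $\sum_iv_ie^{iu\cdot(x_i-x)}$ is a sum over $j\in\mathbb Z^d$ of the terms $\chi(\ell(u+2\pi Mj))$, multiplied by factors of modulus one. The factor for $j=0$ is $1$, and the terms have disjoint supports. The sum therefore equals $\chi(\ell u)$ for $\|u\|\le\pi M$, and has modulus at most one elsewhere.

The spectral mass of $\{\|u\|>\pi M\}$ is $O(M^{-2\nu})=o(\ell^{2\nu})$. Adding the noise variance $\lambda^2\sum v_i^2$, the mean squared error is at most
$$\ell^{2\nu}\Big\{\int\Big[A\|u\|^{-2\nu-d}(1-\chi)^2+\lambda^2(2\pi)^{-d}\chi^2\Big]du+o(1)\Big\}.$$
The pointwise minimum of the integrand over values of $\chi$ in $[0,1]$ is $1/W$. Modifying the minimizer near zero and near infinity brings the integral arbitrarily close to $\int W^{-1}$.

For $x\in D_1$, the lattice points outside $D$ have total absolute weight $o(\ell^\nu)$, because $G$ is a Schwartz function. They can therefore be dropped. Finally, $\sigma^2_{n_0}(x)$ is at most the mean squared error of any predictor based on the grid.

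(c) Write $\psi(y)=\int e^{iu\cdot y}\tilde\psi(u)\,du$ and $g=\psi((\cdot-x)/\ell)$. Scaling and a Riemann sum give, uniformly in $x$,
$$\ell^{2\nu}\|g\|_k^2\to A^{-1}\!\int\|u\|^{2\nu+d}|\tilde\psi|^2,\qquad \ell^{2\nu}\sum_{i\le n_0}g(x_i)^2\le(2\pi)^d\!\int|\tilde\psi|^2+o(1).$$
Hence $\ell^{2\nu}\|g\|_{n_0}^2\le\int W|\tilde\psi|^2+o(1)$. Subject to $\psi(0)=1$, this integral has minimum $(\int W^{-1})^{-1}$ over $H^{\nu+d/2}$, attained at $\tilde\psi\propto1/W$. The claim follows because $C_c^\infty$ is dense in this space and evaluation at zero is continuous. $\square$

**Proof of Lemma 5.** Let $V=\{x\in D:m(x)\ge\max_Dm-4Ls\}$, which is determined by the grid data. Let $\mathcal G$ be the event that:

1. $|w|\le Ls$ on $D$;
2. if $x^*\in D_2$, then some grid point has $\Delta\le t/8$;
3. $|w|\le t/8$ on $V$.

Property 1 has overwhelming probability by Lemma 4(a). It implies
$$\{\Delta\le2Ls\}\subset V\subset\{\Delta\le6Ls\}.\tag{13}$$

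Property 2 also has overwhelming probability. In both cases of the lemma we can choose $\beta$ with $\rho d<\beta<\min(\nu,2)$. Apply Lemma 1(b) on the cubes of side $2/M$ centred at the grid points. The polynomials are affine, so for the grid point $x_i$ nearest to $x^*\in D_2$,
$$\Delta(x_i)\le2f(x^*)-f(x_i)-f(2x^*-x_i)\le LM^{-\beta}=o(t).$$

By (13) and Lemma 2, with overwhelming probability $V$ is covered by $L^C$ of the cubes in Lemma 4(a). For such data, the independence of $w$ shows that property 3 fails with conditional probability at most $L^Ce^{-L/C}$.

Call the data *regular* if $P_{n_0}(\mathcal G)\ge1-1/L$. The preceding bounds and Markov's inequality show that the data are regular with overwhelming probability.

On $\mathcal G\cap\{V\subset D_2\}$, both $x^*$ and the grid point in property 2 lie in $V$. Therefore
$$f^*-t/4\le\xi_{n_0}\le\max_Dm\le f^*+t/8.\tag{14}$$
Thus regular data with $V\subset D_2$ satisfy (T1), and also $0\le\max_Dm-\xi_{n_0}\le t/2$. It remains to produce (T2).

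*Case $\nu<2$.* Choose a constant $K'\ge K$ such that $(K/K')(cs+5t)\le t/2$. Intersect the event $\mathcal I$ of (9), the event $\mathcal G$, regularity, and the event of Lemma 3 with $r=K'\ell$. The intersection has probability at least $p_0-o(1)$. On it, $V\subset D_2$ by (13).

By continuity there is $\bar x\in D$ with $\Delta(\bar x)=cs+5t$, and $\mathcal I$ forces $\bar x\in D_2$. Lemma 3 gives
$$|f-f(\bar x)|\le t/2+L^{1/4}(K'\ell)^\nu\le t\quad\text{on }U(\bar x).$$
In particular, $U(\bar x)\subset V$ by (13). Property 3 and (14) now give $|m-(\xi_{n_0}-cs-5t)|\le2t$ on $U(\bar x)$. This implies (T2).

*Case $\nu\ge2$.* Fix disjoint closed cubes $A_1,A_2\subset D_2$. For a function $g$, write $\Gamma(g)=\max_{A_1}g-\max_{A_2}g$. Say that $g$ has a *near tie* if
$$\Gamma(g)\in[cs+4t,\ cs+5t]\quad\text{and}\quad g\le\max_{A_2}g-2\ \text{ on }D\setminus(A_1\cup A_2).$$

If $m$ has a near tie, then $V\subset D_2$. If the data are also regular, (T2) holds with $\bar x$ a maximizer of $m$ on $A_2$, since $U(\bar x)$ does not meet $A_1$. So it suffices to show that $m$ has a near tie with probability at least $tN^{-o(1)}$.

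By full support, there is a fixed positive probability that
$$|\Gamma(f)|<1\quad\text{and}\quad\sup_{D\setminus(A_1\cup A_2)}f<\max_{A_2}f-5.\tag{15}$$
Take $\varphi\in C_c^\infty$ with $0\le\varphi\le1$, equal to $1$ on $A_1$ and to $0$ on $A_2$. Replacing $f$ by $f+y\varphi$, with the same noise, replaces $m$ by $m_y=m+y\varphi_N$. Here $\varphi_N$ is the posterior mean computed from the grid values of $\varphi$. The usual RKHS error bound gives $|\varphi_N-\varphi|\le\|\varphi\|_k\,\sigma_{n_0}=o(1)$ on $D$.

Under (15) and property 1, the map $y\mapsto\Gamma(m_y)$ is 2-Lipschitz, negative at $y=-2$ and larger than $1/2$ at $y=2$. The second condition for a near tie holds for all $|y|\le2$. So $m_y$ has a near tie on a set of $y\in[-2,2]$ of measure at least $t/2$.

By Fubini's theorem, some fixed $y\in[-2,2]$ gives a near tie with probability at least $t/C$. The shift $y\varphi$ has bounded Cameron–Martin norm. By (4), $m$ itself has a near tie with probability at least $tN^{-o(1)}$. $\square$

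**Proof of Lemma 6.** Define the *scale* of $x$ at time $n$ to be the dyadic $r$ with
$$L^3r^\nu\le\sigma_n(x)<\delta_r:=L^3(2r)^\nu.\tag{16}$$
By (3), there are $O(L)$ possible scales, all in $[N^{-1/\nu},1]$.

On each dyadic cube $Q$ of such a side $r$, write $f=P_Q+T_Q$ as in Lemma 1(b) with $\beta=\nu$. Let $p$ be the dimension of the polynomial space. Let $Z_{n,Q}$ be the supremum over $Q$ of $|P_Q-E_nP_Q|$ divided by its conditional standard deviation, with $0/0=0$. Given $\mathcal F_n$, the coefficients of $P_Q$ are Gaussian. So $Z_{n,Q}$ is dominated by the length of a standard normal vector in $\mathbb R^p$, and
$$P_n(Z_{n,Q}\ge y)\le C(1+y)^pe^{-y^2/2}\qquad(y\ge0).\tag{17}$$

With overwhelming probability, for all $n$ and $Q$, we have $Z_{n,Q}\le L$, and both $\sup_Q|T_Q|$ and $E_n\sup_Q|T_Q|$ are at most $Lr^\nu$. The conditional standard deviation of $T_Q(x)$ is at most its prior one, which is at most $Cr^\nu$. Hence, if $x\in Q$ has scale $r$,
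$$|f(x)-\mu_n(x)|\le Z_{n,Q}\big(\sigma_n(x)+Cr^\nu\big)+2Lr^\nu\le(Z_{n,Q}+1/L)\,\sigma_n(x).\tag{18}$$
This proves the first claim.

For the second, work on this event and that of Lemma 2 with $b=\max(5,1/\nu)$. Their complement contributes at most $N^{-1}$, by the Cauchy–Schwarz inequality.

If $z_n(x^*)\ge0$, then $f^*-\xi_n\le(z_n(x^*)+2L)\sigma_n(x^*)\le CL\bar\alpha_n$, because $h(z)\ge\max\{z,h(0)\}$ for $z\ge0$.

To treat $z_n(x^*)<0$, call a cube $Q$ of side $r$ *active* if it contains a point of scale $r$ with $z_n\in[-2L,0]$. Let $y_Q$ be the infimum of $|z_n|$ over these points, and let $J_r$ be the number of active cubes of side $r$. These quantities are $\mathcal F_n$-measurable. For an active cube,
$$\bar\alpha_n\ge2^{-\nu}\delta_r\,h(-y_Q).\tag{19}$$

Suppose that $f^*>\xi_n$ and $z_n(x^*)<0$. Let $r$ be the scale of $x^*$, and let $Q$ be a cube of side $r$ containing it. By (18), $Q$ is active, $Z_{n,Q}\ge y_Q-1/L$, and $f^*-\xi_n\le2L\delta_r$. Every active cube of side $r$ contains a point with $f\ge\xi_n-4L\delta_r$, and hence with $\Delta\le6L\delta_r$. Lemma 2 gives $J_r\le L^{C_2}$ for a constant $C_2$.

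The contribution of this case is therefore at most
$$\sum_rE\Big[\mathbf 1_{\{J_r\le L^{C_2}\}}\sum_{Q\text{ active}}2L\delta_r\,P_n(Z_{n,Q}\ge y_Q-1/L)\Big].$$
Since $y_Q\le2L$, (17) and (1) bound each probability by $L^Ch(-y_Q)$. By (19), the whole expression is at most $L^CE\bar\alpha_n$. $\square$

**Proof of Lemma 7.** The iterations with $\Delta(x_{n+1})>L^b\sigma_n(x_{n+1})$ contribute at most $L^{-b}R_N$ to $\Sigma_N$. Group the others by the scale $r$ of $x_{n+1}$, defined in (16), and by a dyadic cube $Q$ of side $r$ containing it. By Lemma 2, with overwhelming probability there are at most $L^C$ nonempty groups.

Consider a group with $J$ points and prior covariance matrix $\mathbf K$. By Lemma 1(b), $\mathbf K\preceq2\mathbf K_P+2\mathbf K_T$, where $\mathbf K_P$ has rank at most $p$ and trace at most $CJ$, and $\mathbf K_T$ has trace at most $CJr^{2\nu}$. Hence
$$\log\det(I+\lambda^{-2}\mathbf K)\le CL+CJr^{2\nu}.$$

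The left side equals $\sum_i\log(1+\lambda^{-2}\tilde\sigma_i^2)$, where $\tilde\sigma_i^2$ is the posterior variance at the $i$th point given only the earlier observations in its group. Dropping observations increases the variance, so $L^6r^{2\nu}\le\tilde\sigma_i^2\le1$. The left side is thus at least $JL^6r^{2\nu}/C$.

It follows that $J\delta_r^2\le CL$. The group contributes at most $J\delta_r\le\sqrt{CLN}$ to $\Sigma_N$. Sum over the groups, and use $\Sigma_N\le N$ on the exceptional event. $\square$

## References

R. J. Adler and J. E. Taylor. *Random Fields and Geometry*. Springer, 2007.

K. Banihashem, M. Hajiaghayi, S. Shin and A. Slivkins. Bandit social learning under myopic behavior. *NeurIPS*, 2023.

J.-B. Grill, M. Valko and R. Munos. Optimistic optimization of a Brownian. *NeurIPS*, 2018.

S. Hu, H. Wang, Z. Dai, B. K. H. Low and S. H. Ng. Adjusted expected improvement for cumulative regret minimization in noisy Bayesian optimization. arXiv:2205.04901, 2022.

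S. Iwazaki. Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. *NeurIPS*, 2025.

D. R. Jones, M. Schonlau and W. J. Welch. Efficient global optimization of expensive black-box functions. *Journal of Global Optimization*, 13:455–492, 1998.

J. Kuelbs and W. V. Li. Some shift inequalities for Gaussian measures. In *High Dimensional Probability*. Birkhäuser, 1998.

T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6:4–22, 1985.

J. Scarlett. Tight regret bounds for Bayesian optimization in one dimension. *ICML*, 2018.

B. W. Silverman. Spline smoothing: the equivalent variable kernel method. *Annals of Statistics*, 12:898–916, 1984.

N. Srinivas, A. Krause, S. Kakade and M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. *ICML*, 2010.

S. Takeno, Y. Inatsu and M. Karasuyama. Regret analysis for randomized Gaussian process upper confidence bound. *Journal of Artificial Intelligence Research*, 2025.

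J. Wang, H. Wang, S. H. Ng and C. G. Petra. Bayesian optimization with expected improvement: no regret and the choice of incumbent. arXiv:2508.15674, 2025.

J. Wang, H. Wang, N.-Y. Chiang, J. Mueller, T. Hartland and C. G. Petra. On the cumulative regret of efficient global optimization. arXiv:2603.25311, 2026.

S. Wang, J. Xia, H. Wang and S. H. Ng. Principled design of expected improvement for continuous simulation optimization. arXiv:2610.18434, 2026.

Z. Wang and N. de Freitas. Theoretical analysis of Bayesian optimisation with unknown Gaussian process hyper-parameters. arXiv:1406.7758, 2014.

Z. Wang, V. Y. F. Tan and J. Scarlett. Tight regret bounds for noisy optimization of a Brownian motion. *IEEE Transactions on Signal Processing*, 2022.

Y. Zheng. Posterior-width UCB: nearly tight Bayesian cumulative regret bound via sharp exploration coefficients. arXiv:2612.11358, 2026.
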